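# Optimal Rates over Rotation-Invariant Classes in Large Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Lu, Zhang, Li, Xu and Lin found that, when $n\asymp d^\gamma$, the minimax rate over the unit ball of an inner-product RKHS on the sphere oscillates with $\gamma$ and returns to $n^{-1/2}$ at every even $\gamma$. We determine how far this curve can be improved by passing to an arbitrary rotation-invariant convex subclass. The main step is a lower bound for all bounded rotation-invariant convex classes. Up to logarithmic factors, their minimax risk cannot decrease faster than $n^{-1/2}$, except while it is of order $d^k/n$ for an integer $k$. A matching construction then gives a complete description of the possible rate curves. In particular, no such class has a rate $n^{-\alpha}$ with fixed $\alpha\in(1/2,1)$ on an interval of $\gamma$. A nonparametric class whose exponent stays bounded away from $1/2$ from above must exhibit multiple descent, whereas the periodic plateaus can be removed. The proof rests on a reverse form of Maurey's entropy bound for representations of compact groups.

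**Keywords:** kernel regression · high-dimensional statistics · minimax rates · metric entropy

## 1 Introduction

Suppose that an unknown function $f_\star$ is observed with Gaussian noise at $n$ independent uniform points of the sphere $\mathbb S^d$. If $f_\star$ is known to lie in a class $\mathcal F$, the difficulty of recovering it is measured by the *minimax risk*
$$
R_n(\mathcal F)=\inf_{\hat f}\sup_{f_\star\in\mathcal F}\mathbb E\|\hat f-f_\star\|_{L^2}^2 .
$$
In fixed dimension, Sobolev balls have rates $n^{-\alpha}$, and every $\alpha\in(1/2,1)$ arises from a suitable amount of smoothness.

The regime $n\asymp d^\gamma$ looks different. For the unit ball $\mathcal B$ of the reproducing kernel Hilbert space (RKHS) of a smooth inner-product kernel, Lu et al. [1] identified the rate $d^{-E_{\mathcal B}(\gamma)}$, where
$$
E_{\mathcal B}(\gamma)=\min\{\gamma-p,\ p+1\},\qquad p=\lfloor\gamma/2\rfloor. \tag{1}
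$$
This exponent is constant on a periodic family of intervals (*periodic plateaus*). The exponent with respect to $n$, namely $E_{\mathcal B}(\gamma)/\gamma$, rises and falls infinitely often (*multiple descent*).

The authors of [1] point out that the worst case over $\mathcal B$ may be pessimistic for smoother targets, and they propose studying other source classes. Since (1) is a minimax rate, a faster rate in the same model requires a different class. The natural candidates are balls of norms that favor no direction, such as Sobolev, Hölder, Besov and variation norms. All of these are convex and rotation-invariant.

We therefore ask which rate curves convex rotation-invariant classes can have. For example, could one of them have rate $n^{-0.6}$ throughout a range of $\gamma$? We show that none can, and we characterize all the curves that occur inside $\mathcal B$.

### 1.1 Related works

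The polynomial regime was studied through spherical harmonics in [2]. After [1], rates under source conditions were obtained in [3, 4], and the exact minimax constant in [5]. More recent work treats under-regularized spectral algorithms [6], product kernels [7] and anisotropic data [8]. The minimax results in this literature concern ellipsoids, whose risk can be computed from a spectrum. Our classes have no such description.

For general classes, minimax rates are governed by global or local metric entropy [9, 10]. We use this reduction, but it does not tell us which entropy functions can occur. That is the question addressed here. In a different setting, [11] shows that the risk of the minimum-norm interpolator, viewed as a function of the dimension, can follow essentially arbitrary patterns.

Maurey's empirical method [12] bounds the entropy of a convex hull from above. Matching lower bounds are known for particular symmetric bodies, including balls of symmetric sequence spaces [13] and Schatten classes [14]. For an irreducible group, the endpoint $rH\asymp N$ of Theorem 4.1 below is close to the classical $MM^*$ estimate [15]. We are not aware of an earlier bound at intermediate scales for general representations.

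Our proof borrows three devices:

- Pisier's approximation of the first Gaussian chaos by a signed average of noise operators [15].
- The eigenvalue multiplicity argument of [16, 17].
- A comparison between the width and the entropy of Maurey averages, in the spirit of [18].

### 1.2 Our contribution

*A lower bound for every invariant class.* Theorem 3.1 compares the minimax risks at two sample sizes. If the risk lies between $d^{k-1}/n$ and $d^k/n$, it can fall no faster than the inverse square root of the sample size until it meets $d^k/n$. This holds up to logarithmic factors and needs no kernel.

*All possible rate curves.* Theorem 3.3 gives three conditions that are necessary and sufficient for a function to be the rate exponent of an invariant convex subclass of $\mathcal B$.

*Limits on improving (1).* Corollary 3.4 shows that multiple descent is forced whenever a nonparametric class improves on $n^{-1/2}$ by a fixed power of $n$. Corollary 3.5 shows that, for $\gamma\ge2$, no invariant convex class with the same energy as $\mathcal B$ in each degree can have a rate polynomially faster than $n^{-2/3}$.

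*A general entropy inequality.* Theorem 4.1 reverses Maurey's bound for any compact group with no small invariant subspace.

### 1.3 Notations

We write $\|\cdot\|$ for the norm of $L^2(\mathbb S^d)$ under the uniform probability measure, or for the norm of the Hilbert space at hand. The set $\operatorname{aconv}A$ is the convex hull of $A\cup(-A)$. The entropy $V(\varepsilon,A)$ is the logarithm of the least number of closed balls of radius $\varepsilon$, with arbitrary centers, that cover $A$.

The letters $c,C$ denote positive absolute constants. The letters $\mathfrak c,\mathfrak C$ denote positive constants that may depend on fixed parameters, such as the noise level, the kernel, $\gamma$ or a degree. They never depend on the dimension or the sample size. Values may change from line to line.

## 2 Preliminaries

Let $d\ge2$. We observe
$$
Y_i=f_\star(X_i)+\epsilon_i,\qquad i=1,\dots,n,
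$$
where the $X_i$ are uniform on $\mathbb S^d\subset\mathbb R^{d+1}$, the $\epsilon_i$ are $\mathcal N(0,\sigma^2)$, and all these variables are independent. The noise level $\sigma>0$ is fixed.

Let $\mathcal Y_k$ be the space of spherical harmonics of degree $k$, and let $\mathsf P_k$ be the projection onto it. Put $N_k=\dim\mathcal Y_k$ and $N_{<k}=\sum_{j<k}N_j$, and define $\mathsf P_{<k}$ and $\mathsf P_{\ge k}$ in the same way. The numbers $N_k$ are nondecreasing in $k$, and $N_k\asymp d^k$ for fixed $k$.

The group $O(d+1)$ acts irreducibly on $\mathcal Y_k$. This action is isometrically equivalent to that of $U^{\otimes k}$ on symmetric traceless tensors. Hence
$$
\|f\circ U-f\circ U'\|\le k\,\|U-U'\|_{\rm op}\,\|f\|,\qquad f\in\mathcal Y_k. \tag{2}
$$

**Definition 2.1.** An *invariant class* is a nonempty, convex, totally bounded set $\mathcal F\subset L^2(\mathbb S^d)$ such that $\|f\|_\infty\le1$ and $f\circ U\in\mathcal F$ for all $f\in\mathcal F$ and $U\in O(d+1)$.

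Statements involving $\mathcal B$ use the kernel assumption of [1], with a harmless normalization.

**Assumption 1.** The kernel is $K(x,x')=\sum_{j\ge0}a_j\langle x,x'\rangle^j$, where the $a_j>0$ do not depend on $d$ and $\sum_ja_j=1$.

The eigenvalue $\mu_k$ of $K$ on $\mathcal Y_k$ then satisfies $\mu_k\asymp d^{-k}$ for fixed $k$ [1], and $\sum_k\mu_kN_k=1$. It follows that $\mathcal B$ is an invariant class and that
$$
\|\mathsf P_{\ge k}f\|^2\le 1/N_k,\qquad f\in\mathcal B. \tag{3}
$$

**Definition 2.2.** A sequence $(\mathcal F_d)$ has *learning curve* $E$ if, for every $\gamma>0$,
$$
\max\{R_n(\mathcal F_d),\,1/n\}=d^{-E(\gamma)+o(1)},\qquad n=\lceil d^\gamma\rceil,\quad d\to\infty .
$$
We write $h(\gamma)=\gamma-E(\gamma)$.

Thus the risk is that of a parametric model with $d^{h(\gamma)}$ parameters. The floor $1/n$ only removes degenerate cases. Since $R_n$ is nonincreasing in $n$, Helly's selection theorem gives a learning curve along a subsequence of any sequence of invariant classes. All our necessary conditions also hold along subsequences. By [1, 5], the learning curve of $\mathcal B$ is (1).

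## 3 Main results: the possible learning curves

We begin with two non-asymptotic lower bounds. The first limits how quickly additional data can reduce the risk.

**Theorem 3.1.** *There are constants $\mathfrak c,\mathfrak C$, depending only on $\sigma$, with the following property. Let $\mathcal F$ be an invariant class, $k\ge1$ and $n\ge2$. If*
$$
R_n(\mathcal F)\ge\mathfrak C\,\frac{N_{<k}\log n}{n},
$$
*then for every $m\ge n$,*
$$
R_m(\mathcal F)\ge\frac{\mathfrak c}{\log^3m}\,\min\Big\{R_n(\mathcal F)\sqrt{\frac nm},\ \frac{N_k}{m}\Big\}.
$$

The second bound needs only one member of the class.

**Theorem 3.2.** *Let $\mathcal F$ be an invariant class, $k\ge1$ and $n\ge2$. Suppose that some $f\in\mathcal F$ has $\|\mathsf P_kf\|=\rho\ge n^{-1/2}$. Then*
$$
R_n(\mathcal F)\ge\frac{\mathfrak c}{\log^3n}\,\min\Big\{\rho^2,\ \rho\sqrt{\frac dn},\ \frac{d^k}{n}\Big\},
$$
*where $\mathfrak c$ depends only on $k$ and $\sigma$.*

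At the level of exponents, these two theorems account for all the restrictions that rotation invariance imposes inside $\mathcal B$.

**Theorem 3.3.** *Let Assumption 1 hold, let $E:(0,\infty)\to\mathbb R$, and put $h(\gamma)=\gamma-E(\gamma)$. Then $E$ is the learning curve of a sequence of invariant classes $\mathcal F_d\subset\mathcal B$ if and only if the following conditions hold.*

*(i) Both $E$ and $h$ are nondecreasing, and $E_{\mathcal B}(\gamma)\le E(\gamma)\le\gamma$.*

*(ii) $E$ is constant on every interval on which $0<h<1$.*

*(iii) $E(\gamma')-E(\gamma)\le(\gamma'-\gamma)/2$ whenever $\gamma<\gamma'$ and $h$ takes no integer value on $[\gamma,\gamma']$.*

*The monotonicity of $E$ and $h$, and condition (iii), also hold for invariant classes that are not contained in $\mathcal B$.*

So a learning curve can have slope greater than $1/2$ only along the lines $E=\gamma-k$. These are exactly the lines on which (1) increases.

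**Corollary 3.4 (Multiple descent is unavoidable).** *Let $E$ be the learning curve of any sequence of invariant classes, and let $\alpha(\gamma)=E(\gamma)/\gamma$ be its exponent with respect to $n$.*

*(a) There is no interval on which $\alpha$ equals a constant in $(1/2,1)$.*

*(b) The set $\{t\in(0,\gamma]:h(t)\in\mathbb Z\}$ has length at least $(2\alpha(\gamma)-1)\gamma$.*

*(c) If $h(\gamma)\to\infty$ and $\liminf_{\gamma\to\infty}\alpha(\gamma)>1/2$, then $\alpha$ has infinitely many strict local maxima.*

The condition $h\to\infty$ is what we mean by a nonparametric class. It excludes, for example, polynomials of bounded degree.

A class can always be made easier by shrinking it. The next statement concerns classes that remain as large as $\mathcal B$ in each degree.

**Corollary 3.5.** *Let $(\mathcal F_d)$ be invariant classes with learning curve $E$. Suppose that $\sup_{f\in\mathcal F_d}\|\mathsf P_kf\|^2\gtrsim d^{-k}$ for every fixed $k\ge1$. Then*
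$$
E(\gamma)\le E_*(\gamma):=\min_{k\ge0}\ \max\Big\{k,\ \frac{\gamma+k-1}{2},\ \gamma-k\Big\}.
$$
*Equality holds for all $\gamma$ for some such sequence of subclasses of $\mathcal B$. For $\gamma\ge2$ and $q=\lfloor(\gamma+1)/3\rfloor$,*
$$
E_*(\gamma)=\min\Big\{\gamma-q,\ \frac{\gamma+q}{2}\Big\}\le\frac{2\gamma}3 .
$$

**Remark 3.6.** The hypothesis of Corollary 3.5 holds as soon as $\mathcal F_d$ contains one function whose energy in each degree is comparable to $\mu_k$. This is the type of non-degeneracy assumed in [4] to obtain exact rates for spectral algorithms. A kernel section $K(u,\cdot)$ is an example, since its energy in degree $k$ is $\mu_k^2N_k$.

## 4 Entropy bounds for invariant convex sets

The first result of this section does not involve the sphere.

**Theorem 4.1 (Reverse Maurey inequality).** *Let a compact group $\Gamma$ act continuously by orthogonal maps on a separable real Hilbert space. Suppose that every nonzero invariant subspace has dimension at least $N$. Let $P$ be a finite set of at least two points in the unit ball, with pairwise distances at least $1/2$, and put $H=\log|P|$. Then for every $r\ge1$,*
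$$
V\Big(\frac{c}{\sqrt r\,\log(er)},\ \operatorname{aconv}(\Gamma P)\Big)\ \ge\ \frac{c\,\min\{rH,N\}}{\log^2(er)},
$$
*where $c\in(0,1/5]$ is an absolute constant.*

When $|\Gamma P|\le e^{O(H)}$, Maurey's method gives entropy $O(rH)$ at radius $r^{-1/2}$. The cap $N$ is also necessary, since the whole space may have dimension $N$. The inequality is therefore sharp up to logarithmic factors.

On the sphere, Theorem 4.1 makes entropy grow quadratically in the inverse radius between the levels $N_{<k}$ and $N_k$.

**Theorem 4.2 (Entropy growth).** *Let $\mathcal F$ be an invariant class, $k\ge1$ and $0<\varepsilon\le1$. Put $\ell=\log(6/\varepsilon)$. If $V(\varepsilon,\mathcal F)\ge2N_{<k}\,\ell$, then for every $r\ge1$,*
$$
V\Big(\frac{c\,\varepsilon}{\sqrt r\,\log(er)},\ \mathcal F\Big)\ \ge\ \frac{c}{\log^2(er)}\,\min\Big\{\frac{r\,V(\varepsilon,\mathcal F)}{\ell},\ N_k\Big\}.
$$

We pass between entropy and risk by the following standard bounds; see [9]. A proof is included to show that the constants do not depend on $d$.

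**Proposition 4.3.** *Let $\mathcal F$ be a totally bounded set of functions with $\|f\|_\infty\le1$. There are constants $\mathfrak C_0\ge1$ and $\mathfrak c$, depending only on $\sigma$, such that*
$$
R_n(\mathcal F)\le\mathfrak C_0\Big(\varepsilon^2+\frac{V(\varepsilon,\mathcal F)}n\Big),\qquad\varepsilon>0. \tag{4}
$$
*If $\mathcal F$ is also convex, then*
$$
R_n(\mathcal F)\ge\mathfrak c\,\min\Big\{\delta^2,\ \frac{V(\delta,\mathcal F)}{n\log(6/\delta)}\Big\},\qquad 0<\delta\le1. \tag{5}
$$

## 5 Learning Curves in High Dimensions: Interpretation and Comparison

### 5.1 Plateaus and multiple descent

For the ellipsoids in [1, 3, 4, 5], the minimax curve has only the slopes $0$ and $1$, so plateaus and multiple descent appear together. Theorem 3.3 separates the two phenomena.

Define $E_\circ=E_{\mathcal B}$ on $(0,3]$ and $E_\circ(\gamma)=(\gamma+1)/2$ for $\gamma\ge3$. This function satisfies (i)–(iii). Some invariant subclass of $\mathcal B$ therefore has risk $(nd)^{-1/2}d^{o(1)}$ for all $\gamma\ge3$, and shows neither phenomenon there. Its exponent with respect to $n$ tends to $1/2$, so the threshold in Corollary 3.4(c) cannot be lowered.

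The curve $E_*$ has no plateau after $\gamma=2$. Its exponent with respect to $n$ tends to $2/3$, so it retains multiple descent.

| $\gamma$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 |
|---|---|---|---|---|---|---|---|---|
| $E_{\mathcal B}$ | 1 | 2 | 2 | 3 | 3 | 4 | 4 | 5 |
| $E_\circ$ | 1 | 2 | 2.5 | 3 | 3.5 | 4 | 4.5 | 5 |
| $E_*$ | 1 | 2 | 2.5 | 3 | 4 | 4.5 | 5 | 6 |

### 5.2 Comparison with the richness condition

The richness condition of Yang and Barron [9] asks that entropy grow by a fixed factor when the radius shrinks by a fixed factor. It is shown in [1] that this does not hold uniformly in $d$ for $\mathcal B$. The example there uses a radius at which the entropy is of order $d\log d$.

Theorem 4.2 shows where entropy can stagnate in any invariant class. Taking $r=C\ell^2$ gives
$$
2N_{<k}\,\ell\le V(\varepsilon,\mathcal F)\le cN_k/\ell
\quad\Longrightarrow\quad
V(c\varepsilon/\ell^2,\mathcal F)\ge2V(\varepsilon,\mathcal F).
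$$
Thus a logarithmic version of richness holds unless the entropy is within logarithmic factors of an integer power of $d$.

This does not conflict with fixed-dimensional Sobolev rates. For fixed $d$ and large $k$ we have $N_k<N_{<k}$, and the window above is empty.

### 5.3 The role of the two hypotheses

Let $s=\lceil\sqrt d\rceil$, and let $\mathcal W$ be the intersection of $\mathcal B$ with the span of the functions $x_ix_j$, $i\le s<j$. This is a Euclidean ball of radius $\asymp1/d$ and dimension $\asymp d^{3/2}$. It is convex but not rotation-invariant. By Proposition 4.3, its curve is $\gamma-3/2$ for $\gamma\ge7/2$, which violates (iii).

The union of all rotations of $\mathcal W$ is rotation-invariant but not convex. It consists of quadratic forms of rank at most $2s$, so its entropy is $O(sd\log(6/\varepsilon))$ [19, Lemma 3.1]. It therefore has the same curve. Neither hypothesis can be dropped.

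## 6 Conclusion and Future Work

We have characterized the minimax exponents of all rotation-invariant convex subclasses of the RKHS ball studied in [1]. The lines $d^k/n$ found there are the only places where any such class can learn faster than at the square-root rate.

The classification concerns polynomial exponents. We do not know whether the logarithmic losses in Theorem 3.1 are needed on the sphere. Our upper bounds use least squares over a net, and it remains open which curves are possible for efficient estimators. Since Theorem 4.1 applies to every compact group, a similar classification may be possible for other symmetric designs.

---

# Supplement

Appendix A uses the results of Section 4. Those results are proved in Appendix B, using only the tools in Appendix C.

## A Proof of Theorems in Section 3

We first record a consequence of (4). Since the zero estimator gives $R_n\le1$, whenever $R_n>0$ we have
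$$
\varepsilon^2:=\frac{R_n}{2\mathfrak C_0}\le1
\qquad\text{and}\qquad
V(\varepsilon,\mathcal F)\ge n\varepsilon^2. \tag{6}
$$

### A.1 Proof of Theorem 3.1

Take $\mathfrak C=16\mathfrak C_0$, and let $\varepsilon$ be as in (6). The hypothesis gives $n\varepsilon^2\ge8N_{<k}\log n\ge1$. Hence $\log(6/\varepsilon)\le4\log n$, and the condition of Theorem 4.2 holds.

Put $\Lambda=\log(em)$ and apply that theorem with $r=\Lambda\sqrt{m/n}$. The resulting radius $\delta=c\varepsilon/(\sqrt r\log(er))$ satisfies
$$
\delta^2\ge\frac{c\,\varepsilon^2}{\Lambda^3}\sqrt{\frac nm},\qquad
\log(6/\delta)\le C\Lambda,\qquad
V(\delta,\mathcal F)\ge\frac c{\Lambda^2}\min\{\varepsilon^2\sqrt{mn},\,N_k\}.
$$
Substituting these bounds into (5), with sample size $m$, proves the theorem. ∎

### A.2 Proof of Theorem 3.2

**Lemma A.1.** *Let $k\ge1$, let $\phi\in\mathcal Y_k$ have norm one, and let $\mathcal O(\phi)=\operatorname{aconv}\{\phi\circ U:U\in O(d+1)\}$. For every $r\ge1$,*
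$$
V\Big(\frac c{\sqrt r\log(er)},\ \mathcal O(\phi)\Big)\ge\frac{\mathfrak c\,\min\{rd,d^k\}}{\log^2(er)},
$$
*where $\mathfrak c$ depends only on $k$.*

*Proof.* Let $U$ be Haar distributed on $SO(d+1)$, and let $\phi'\in\mathcal Y_k$ have norm one. The function $U\mapsto\langle\phi\circ U,\phi'\rangle$ has mean zero and is $k$-Lipschitz by (2). Lemma C.1(e) gives
$$
\mathbb P(\|\phi\circ U-\phi'\|\le1)=\mathbb P(\langle\phi\circ U,\phi'\rangle\ge1/2)\le e^{-cd/k^2}.
$$
Let $P$ be a maximal subset of the orbit with pairwise distances greater than $1$. The unit balls around its points cover the orbit, so $\log|P|\ge cd/k^2$. Apply Theorem 4.1 to $\mathcal Y_k$ with $N=N_k$. ∎

Now let $\phi=\mathsf P_kf/\rho$ and $A=\mathsf P_k\mathcal F$. The convex set $A$ contains the orbit of $\rho\phi$, and hence the barycenter of that orbit, which is $0$. Therefore $\rho\,\mathcal O(\phi)\subset A-A$. By Lemma C.1(a), for every $\delta>0$,
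$$
2V(\delta,\mathcal F)\ge V(2\delta,A-A)\ge V(2\delta/\rho,\mathcal O(\phi)).
$$
Take $r=\max\{1,\rho\sqrt{n/d}\}\le\sqrt n$ and $\delta=c\rho/(2\sqrt r\log(er))$. Then $\log(6/\delta)\le C\log n$, and Lemma A.1 gives
$$
\delta^2\ge\frac{c\min\{\rho^2,\rho\sqrt{d/n}\}}{\log^2n},\qquad
V(\delta,\mathcal F)\ge\frac{\mathfrak c\min\{\rho\sqrt{nd},\,d^k\}}{\log^2n}.
$$
The result follows from (5). ∎

### A.3 Proof of Theorem 3.3

**Necessity.** Fix $\gamma<\gamma'$, and let $n=\lceil d^\gamma\rceil$ and $m=\lceil d^{\gamma'}\rceil$.

*Condition (i).* The function $E$ is nondecreasing because $R_m\le R_n$. The bound $E\le\gamma$ holds by definition, and $E\ge E_{\mathcal B}$ follows from $\mathcal F_d\subset\mathcal B$.

If $R_n\ge1/n$, then (5) and (6) give $R_m\ge\mathfrak c\,nR_n/(m\log n)$. In all cases, therefore,
$$
m\max\{R_m,1/m\}\ge\frac{\mathfrak c}{\log n}\;n\max\{R_n,1/n\}.
$$
So $h$ is nondecreasing. Since $E+h=\gamma$, both functions are $1$-Lipschitz.

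*Condition (iii).* By continuity, there is an integer $k\ge1$ with $k-1<h<k$ on $[\gamma,\gamma']$. Since $nR_n=d^{h(\gamma)+o(1)}$, Theorem 3.1 applies for large $d$. It gives
$$
E(\gamma')\le\max\Big\{E(\gamma)+\frac{\gamma'-\gamma}2,\ \gamma'-k\Big\}.
$$
As $h(\gamma')<k$ means $E(\gamma')>\gamma'-k$, condition (iii) follows. Neither this argument nor the proof of monotonicity used $\mathcal F_d\subset\mathcal B$.

*Condition (ii).* Suppose that $0<h<1$ on $[\gamma,\gamma']$. Estimating $f_\star$ by the sample mean of the responses, and using (3), gives
$$
R_n\le\frac{\mathfrak C}n+\sum_{1\le k<\gamma}\ \sup_{f\in\mathcal F_d}\|\mathsf P_kf\|^2 .
$$
Since $nR_n\to\infty$, for large $d$ there are $1\le k<\gamma$ and $f\in\mathcal F_d$ with $\|\mathsf P_kf\|^2\ge\mathfrak cR_n\ge1/m$. Theorem 3.2 at sample size $m$ yields
$$
E(\gamma')\le\max\Big\{E(\gamma),\ \frac{E(\gamma)+\gamma'-1}2,\ \gamma'-1\Big\}=\max\{E(\gamma),\gamma'-1\}.
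$$
As $E(\gamma')>\gamma'-1$, we conclude that $E(\gamma')=E(\gamma)$.

**Sufficiency.** We assemble the class from pieces that each lie in one degree. For $k\ge1$, let $B_k$ be the unit ball of $\mathcal Y_k$, and let $(Y_{k,j})_j$ be an orthonormal basis of $\mathcal Y_k$. Put
$$
z_u=N_k^{-1/2}\sum_jY_{k,j}(u)\,Y_{k,j},\qquad
\mathcal C_k=\operatorname{aconv}\{z_u:u\in\mathbb S^d\}.
$$
The $z_u$ are the zonal harmonics of norm one, and they form a single orbit. For real numbers $a\ge k$ and $1\le b\le k$, define
$$
\mathcal G(k,a,b)=\rho\,\big(B_k\cap d^{(b-1)/2}\mathcal C_k\big),\qquad
\rho^2=\min\{1,d^k\mu_k\}\,d^{-a},
$$
$$
\psi_{k,a,b}(\gamma)=\max\Big\{a,\ \frac{\gamma+a-b}2,\ \gamma-k\Big\}.
$$
Since $\rho^2\le\mu_k$, the set $\mathcal G(k,a,b)$ is an invariant subclass of $\mathcal B$ containing $0$.

**Lemma A.2.** *Let $(k_j,a_j,b_j)_{j\ge1}$ be triples as above, not depending on $d$. Put $\mathcal G_j=\mathcal G(k_j,a_j,b_j)$ and*
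$$
\mathcal F_d=\sum_{j\le\log d}2^{-j}\mathcal G_j .
$$
*Then $\mathcal F_d$ is an invariant subclass of $\mathcal B$. Moreover, for fixed $\gamma>0$ and $n=\lceil d^\gamma\rceil$:*

*(a) If $0\le\beta\le\gamma$ and $\beta\le\psi_{k_j,a_j,b_j}(\gamma)$ for all $j$, then $R_n(\mathcal F_d)\le\mathfrak C\,d^{-\beta}\log^2d$.*

*(b) For each fixed $j$, $R_n(\mathcal F_d)\ge d^{-o(1)}\min\{d^{-a_j},d^{b_j-\gamma}\}$.*

*Proof.* The Minkowski sum is convex and rotation-invariant. It lies in $\mathcal B$ because the weights sum to less than one.

(a) Any $u,u'\in\mathbb S^d$ are related by a planar rotation $U$ with $\|U-I\|_{\rm op}=\|u-u'\|$. So (2) gives $\|z_u-z_{u'}\|\le k\|u-u'\|$. For a standard Gaussian vector $g$ in $\mathcal Y_k$, Lemma C.1(d) now gives
$$
\mathbb E\sup_u\langle g,z_u\rangle\le k\sqrt{d+1}.
$$
The supremum is nonnegative, because the $z_u$ average to zero. Hence the Gaussian width of $\mathcal C_k$ is at most $2k\sqrt{d+1}$, and that of $\mathcal G(k,a,b)$ is at most $Ck\,d^{(b-a)/2}$.

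Let $\varepsilon=d^{-\beta/2}$, and consider one of the sets $\mathcal G=\mathcal G(k,a,b)$ with $k<\gamma$. At least one of three cases occurs.

- If $\beta\le a$, then $V(\varepsilon,\mathcal G)=0$.
- If $2\beta\le\gamma+a-b$, then Lemma C.1(c) gives $V(\varepsilon,\mathcal G)\le Ck^2d^{b-a+\beta}\le Ck^2d^{\gamma-\beta}$.
- If $\beta\le\gamma-k$, then Lemma C.1(b) gives $V(\varepsilon,\mathcal G)\le\mathfrak C\,d^{\gamma-\beta}\log d$.

The constants here depend only on $\gamma$. By (3), the summands with $k_j\ge\gamma$ together have norm at most $\mathfrak Cd^{-\gamma/2}\le\mathfrak C\varepsilon$. Lemma C.1(a) therefore gives
$$
V(\mathfrak C\varepsilon,\mathcal F_d)\le\mathfrak C\,d^{\gamma-\beta}\log^2d ,
$$
and (4) proves (a).

(b) Drop the index from $(k_j,a_j,b_j)$. Put $r=d^{b-1}$ and $\eta=c/(\sqrt r\log(er))$. Lemma A.1 gives $V(\eta,\mathcal C_k)\ge\mathfrak c\,d^b/\log^2d$. By Lemma C.2, there are $f_0\in\mathcal C_k$ and a set $Q\subset\mathcal C_k$ within distance $2\eta$ of $f_0$, with pairwise distances greater than $\eta$ and
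$$
\log|Q|\ge\mathfrak c\,d^b/\log^3d.
$$
We have $(Q-f_0)/2\subset\mathcal C_k\cap\eta B_k$ and $\sqrt r\,\eta\le1$. So $\rho\sqrt r\,(Q-f_0)/2\subset\mathcal G_j$, and the points of this set are separated by at least $\mathfrak c\,d^{-a/2}/\log d$.

For large $d$, the class $\mathcal F_d$ contains $2^{-j}\mathcal G_j$. Hence
$$
V\big(\mathfrak c\,d^{-a/2}/\log d,\ \mathcal F_d\big)\ge\mathfrak c\,d^b/\log^3d ,
$$
and (5) proves (b). ∎

Now let $E$ satisfy (i)–(iii). If $h\equiv0$, take $\mathcal F_d=\{0\}$. Otherwise, enumerate the rational numbers $\gamma_j$ with $h(\gamma_j)>0$, and set
$$
k_j=\lceil h(\gamma_j)\rceil,\qquad a_j=E(\gamma_j),\qquad b_j=\max\{1,h(\gamma_j)\}.
$$
We check that $a_j\ge k_j$. Let $p=\lfloor\gamma_j/2\rfloor$. By (i), either $a_j\ge\gamma_j-p$, in which case $k_j\le p\le a_j$, or $a_j\ge p+1$, in which case $k_j\le p+1\le a_j$.

Next, for all $j$ and $\gamma$,
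$$
E(\gamma)\le\psi_{k_j,a_j,b_j}(\gamma). \tag{7}
$$
If $\gamma\le\gamma_j$, then $E(\gamma)\le a_j$. If $h(\gamma)\ge k_j$, then $E(\gamma)\le\gamma-k_j$. In the remaining case, $k_j-1<h<k_j$ on $[\gamma_j,\gamma]$. For $k_j=1$, condition (ii) gives $E(\gamma)=a_j$. For $k_j\ge2$, condition (iii) gives
$$
E(\gamma)\le a_j+\frac{\gamma-\gamma_j}2=\frac{\gamma+a_j-b_j}2 .
$$
This proves (7).

Let $\mathcal F_d$ be the class in Lemma A.2. By (7) and part (a), its risk is at most $d^{-E(\gamma)+o(1)}$ for every $\gamma$. By part (b), the reverse inequality holds at each $\gamma_j$, since $b_j-\gamma_j\ge-a_j$.

For any other $\gamma$ with $h(\gamma)>0$, let $\gamma_j\downarrow\gamma$ and use the monotonicity of $R_n$ and the continuity of $E$. Where $h(\gamma)=0$, the floor $1/n$ in Definition 2.2 supplies the lower bound. Thus $(\mathcal F_d)$ has learning curve $E$. ∎

### A.4 Proof of Corollary 3.4

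(a) If $\alpha\equiv\alpha_0<1$ on an interval, then $h=(1-\alpha_0)\gamma$ avoids the integers on a subinterval. Condition (iii) forces $\alpha_0\le1/2$.

(b) Let $I=\{t:h(t)\in\mathbb Z\}$. The function $E$ is $1$-Lipschitz, and $E(0+)=0$. On the open complement of $I$, its derivative is at most $1/2$ almost everywhere. Integrating gives $E(\gamma)\le\gamma/2+|I\cap(0,\gamma]|/2$.

(c) Since $h\to\infty$, each level set $I_k=\{h=k\}$ is a bounded interval. By (b), infinitely many of them have positive length. Take such a $k\ge1$, large enough that $\alpha(t)>1/2$ at the right endpoint $t$ of $I_k$.

On $I_k$, the function $\alpha(\gamma)=1-k/\gamma$ is strictly increasing. For $\gamma$ slightly larger than $t$, condition (iii) and continuity give
$$
E(\gamma)\le E(t)+(\gamma-t)/2<\alpha(t)\,\gamma .
$$
So $t$ is a strict local maximum of $\alpha$. ∎

### A.5 Proof of Corollary 3.5

For $1\le k<\gamma$, Theorem 3.2 bounds $E(\gamma)$ by the $k$th term in the definition of $E_*$. The terms with $k=0$ or $k\ge\gamma$ are at least $\gamma$. Hence $E\le E_*$.

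For equality, use the triples $(j,j,1)$ in Lemma A.2. The resulting class satisfies the energy hypothesis, and part (a) applies with $\beta=E_*(\gamma)$.

Finally, let $3q-1\le\gamma<3q+2$ with $q\ge1$. The terms with $k\le q$ are at least $\gamma-q$, with equality at $k=q$. The terms with $k>q$ are at least $(\gamma+q)/2$, with equality at $k=q+1$ when $\gamma\ge3q$. When $\gamma<3q$, we have $\gamma-q<(\gamma+q)/2$. This gives the closed form. The bound $2\gamma/3$ is the average of the two expressions with weights $1/3$ and $2/3$. ∎

## B Proof of Theorems in Section 4

### B.1 Proof of Theorem 4.1

Write $A=\operatorname{aconv}(\Gamma P)$. If $H>N$, the claim follows from $V(1/5,A)\ge H$. Otherwise, replacing $r$ by $\lfloor\min\{r,N/H\}\rfloor$ reduces the claim to the case of an integer $r$ with
$$
1\le r\le N/H .
$$
We construct a random point of $A$ that takes few values, has small norm, and correlates well with a Gaussian vector. A small covering of $A$ is incompatible with the existence of such a point.

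*Step 1: the linear part of a maximizer.* Let $g$ be a standard Gaussian vector in $W=\operatorname{span}P$. Let $v(g)$ be the almost surely unique maximizer of $\langle g,p\rangle$ over $p\in P$. Put
$$
w=\mathbb E\langle g,v(g)\rangle,\qquad S=\mathbb E[v(g)g^\top],
$$
and extend $S$ by zero on $W^\perp$. Lemmas C.1(c) and C.3 give
$$
c_1\sqrt H\le w\le\sqrt{2H}
$$
for an absolute constant $c_1\in(0,1]$.

The operator $S$ is the Hessian at $0$ of the smooth convex function $x\mapsto\mathbb E\max_{p\in P}\langle x+g,p\rangle$. So it is symmetric and positive semidefinite, and its trace is $w$.

Let $v=\sum_{j\ge0}v_j$ be the Hermite expansion of $v$. Then $v_1(g)=Sg$ and $\sum_j\mathbb E\|v_j(g)\|^2\le1$. In particular, $\|S\|_{\rm HS}\le1$.

*Step 2: suppressing the nonlinear part.* Let $L=\lceil\log_2(2r)\rceil$. Bernstein's inequality states that
$$
|q'(0)|\le2L\max_{|t|\le1/2}|q(t)|
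$$
for every polynomial $q$ of degree at most $L$. By the Hahn–Banach and Riesz theorems, the functional $q\mapsto q'(0)/(2L)$ on these polynomials is represented by a signed measure on $[-1/2,1/2]$ of total variation at most one. Equivalently, there is a random pair $(s,t)\in\{-1,0,1\}\times[-1/2,1/2]$ such that
$$
\mathbb E[s\,t^j]=\frac{\mathbf 1\{j=1\}}{2L},\qquad 0\le j\le L .
$$

Let $g'$ be a copy of $g$, with $g$, $g'$ and $(s,t)$ independent. Define
$$
\xi=s\,v\big(tg+\sqrt{1-t^2}\,g'\big)\in P\cup(-P)\cup\{0\}.
$$
By Mehler's formula, $\mathbb E[\xi\mid g]=\sum_j\mathbb E[st^j]\,v_j(g)$. Since $|\mathbb E[st^j]|\le2^{-j}$, we obtain
$$
\mathbb E[\xi\mid g]=\frac{Sg}{2L}+\zeta(g),\qquad
\mathbb E\|\zeta(g)\|^2\le4^{-L}\le\frac1r . \tag{8}
$$
The remainder $\zeta$ has no linear Hermite component. Hence $\mathbb E\langle g,\xi\rangle=w/(2L)$.

*Step 3: spreading the linear part.* Let $\bar S=\int_\Gamma USU^{-1}\,dU$, the integral being with respect to the Haar probability measure. This operator is positive semidefinite, has trace $w$, and commutes with $\Gamma$. Its eigenspaces are invariant, so each positive eigenvalue has multiplicity at least $N$ and is at most $w/N$. Therefore
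$$
\|\bar S\|_{\rm HS}^2\le\frac{w^2}N\le\frac{2H}N\le\frac2r .
$$
For independent Haar elements $U_1,\dots,U_r$, the operator $T=r^{-1}\sum_iU_iSU_i^{-1}$ satisfies
$$
\mathbb E\|T\|_{\rm HS}^2\le\|\bar S\|_{\rm HS}^2+\frac{\|S\|_{\rm HS}^2}r\le\frac3r .
$$
Fix $U_1,\dots,U_r$ for which $\|T\|_{\rm HS}^2\le3/r$.

*Step 4: the random point.* Let $G$ be a standard Gaussian vector in the finite-dimensional space $\sum_iU_iW$. Let $g_i$ be the projection of $U_i^{-1}G$ onto $W$. Each $g_i$ is standard Gaussian in $W$.

Construct $\xi_i$ from $g_i$ as in Step 2, using fresh auxiliary variables for each $i$. Put
$$
Z=\frac1r\sum_{i=1}^rU_i\xi_i\in A .
$$
The vector $Z$ takes at most $(3|P|)^r\le e^{3rH}$ values. Since $\langle G,U_i\xi_i\rangle=\langle g_i,\xi_i\rangle$,
$$
\mathbb E\langle G,Z\rangle=\frac w{2L}. \tag{9}
$$
Given $G$, the $\xi_i$ are independent and have norm at most one. By (8),
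$$
\mathbb E[Z\mid G]=\frac{TG}{2L}+\frac1r\sum_iU_i\zeta(g_i).
$$
Consequently,
$$
\mathbb E\|Z\|^2\le\frac1r+\mathbb E\big\|\mathbb E[Z\mid G]\big\|^2
\le\frac1r+\frac{2\|T\|_{\rm HS}^2}{4L^2}+\frac2r\le\frac5r . \tag{10}
$$

*Step 5: comparison with a covering.* Let $\eta=c_1/(10L\sqrt r)$, and take a minimal covering of $A$ by balls of radius $\eta$. Assign to each possible value of $Z$ a center within distance $\eta$, and call the resulting random center $Z'$.

The vector $Z-Z'$ has norm at most $\eta$ and takes at most $e^{3rH}$ values. Lemma C.3 gives
$$
\mathbb E\langle G,Z-Z'\rangle\le\eta\sqrt{6rH}\le\frac w{4L}.
$$
By (10), $(\mathbb E\|Z'\|^2)^{1/2}\le\sqrt{5/r}+\eta\le3/\sqrt r$. Combining (9) with a second application of Lemma C.3, we get
$$
\frac w{4L}\le\mathbb E\langle G,Z'\rangle\le\frac3{\sqrt r}\sqrt{2V(\eta,A)} .
$$
Thus $V(\eta,A)\ge c_1^2\,rH/(288L^2)$. Since $L\le C\log(er)$, the theorem follows. ∎

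### B.2 Proof of Theorem 4.2

Let $A=\mathsf P_{\ge k}\mathcal F$. By Lemma C.1(a) and (b),
$$
V(\varepsilon,\mathcal F)\le N_{<k}\,\ell+V(\varepsilon/2,A).
$$
The hypothesis therefore gives $V(\varepsilon/2,A)\ge V(\varepsilon,\mathcal F)/2>0$.

Apply Lemma C.2 to $A$ with $\delta=\varepsilon/2$, and put $P=(Q-f_0)/\varepsilon$. This set lies in the unit ball, its pairwise distances exceed $1/2$, and
$$
\log|P|\ge c\,V(\varepsilon,\mathcal F)/\ell .
$$

Consider a nonzero invariant subspace of $\mathsf P_{\ge k}L^2$. Its projection onto some $\mathcal Y_j$ with $j\ge k$ is nonzero, and hence equals $\mathcal Y_j$ by irreducibility. So the subspace has dimension at least $N_j\ge N_k$, and Theorem 4.1 applies with $N=N_k$ and $\Gamma=O(d+1)$.

Finally, $A-A$ is convex, symmetric and rotation-invariant, so it contains $\varepsilon\operatorname{aconv}(\Gamma P)$. For every $\eta>0$,
$$
V(\eta,\operatorname{aconv}(\Gamma P))\le V(\varepsilon\eta,A-A)\le2V(\varepsilon\eta/2,A)\le2V(\varepsilon\eta/2,\mathcal F).
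$$
Taking $\eta$ to be the radius in Theorem 4.1 completes the proof. ∎

### B.3 Proof of Proposition 4.3

*Upper bound.* Let $f_1,\dots,f_M$ be the centers of a minimal $\varepsilon$-covering, clipped to $[-1,1]$. Put $\Delta_j=f_j-f_\star$ and
$$
W_j=\sum_{i=1}^n\big(2\epsilon_i\Delta_j(X_i)-\Delta_j(X_i)^2\big).
$$
The least-squares index $\hat\jmath$ maximizes $W_j$. Since $|\Delta_j|\le2$,
$$
\mathbb Ee^{W_j/(4\sigma^2)}=\big(\mathbb Ee^{-\Delta_j(X_1)^2/(8\sigma^2)}\big)^n\le e^{-\mathfrak cn\|\Delta_j\|^2}.
$$
Summing over $j$ and applying Jensen's inequality gives
$$
\mathbb E\Big[\frac{W_{\hat\jmath}}{4\sigma^2}+\mathfrak cn\|\Delta_{\hat\jmath}\|^2\Big]\le\log M .
$$
Also $\mathbb EW_{\hat\jmath}\ge\max_j\mathbb EW_j\ge-n\varepsilon^2$. This proves (4).

*Lower bound.* We may assume that $V(\delta,\mathcal F)>0$. Take $f_0$ and $Q$ from Lemma C.2, so that $M=|Q|\ge2$. Set
$$
\tau^2=\min\Big\{\delta^2,\ \frac{\sigma^2\log M}{32n}\Big\}.
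$$
Shrink $Q$ toward $f_0$ by the factor $\tau/\delta$. This gives $M$ members of $\mathcal F$ with pairwise distances in $(\tau,4\tau]$. The Kullback–Leibler divergence between any two of the corresponding laws of the data is at most $8n\tau^2/\sigma^2\le(\log M)/4$.

Every test among these hypotheses has maximal error probability at least $1/4$. This follows from Fano's inequality if $M\ge4$, and from Pinsker's inequality if $M\le3$. Decoding an estimator to the nearest hypothesis now gives $R_n\ge\tau^2/16$, which implies (5). ∎

## C Assisting Lemmas

**Lemma C.1 (Standard facts).** *For a subset $A$ of a Euclidean space, let $w(A)=\mathbb E\sup_{x\in A}\langle g,x\rangle$ be its Gaussian width.*

*(a) In a Hilbert space, orthogonal projections do not increase entropy, and*
$$
V(\varepsilon+\varepsilon',A+A')\le V(\varepsilon,A)+V(\varepsilon',A').
$$

*(b) The unit ball of $\mathbb R^M$ has entropy at most $M\log(3/\varepsilon)$ at every radius $\varepsilon\le1$.*

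*(c) (Sudakov) $V(\varepsilon,A)\le Cw(A)^2/\varepsilon^2$.*

*(d) (Sudakov–Fernique) If $F$ is a $\lambda$-Lipschitz map from $A$ into a Euclidean space, then $w(F(A))\le\lambda\,w(A)$.*

*(e) If $F:SO(d+1)\to\mathbb R$ is $\lambda$-Lipschitz for the Hilbert–Schmidt norm and $d\ge2$, then under Haar measure*
$$
\mathbb P(F\ge\mathbb EF+t)\le e^{-cdt^2/\lambda^2},\qquad t>0 .
$$

Part (a) is immediate from the definition. For (b)–(d), see [20, Chapters 4 and 7]. For (e), see [21, Chapter 5].

The next lemma is the usual passage from global to local entropy [9].

**Lemma C.2.** *Let $A$ be a nonempty, convex, totally bounded subset of the unit ball of a Hilbert space, and let $0<\delta\le1$. There are $f_0\in A$ and a finite set $Q\subset A$ within distance $2\delta$ of $f_0$, with pairwise distances greater than $\delta$, such that*
$$
\log|Q|\ge\frac{V(\delta,A)}{\log_2(4/\delta)} .
$$

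*Proof.* Let $M$ be the largest size of a set with these distance properties, over all choices of $f_0$. Fix $f\in A$ and $\tau\ge\delta$, and let $A'$ be the part of $A$ within distance $2\tau$ of $f$.

Shrinking toward $f$ by the factor $\delta/\tau$ shows that any subset of $A'$ with pairwise distances greater than $\tau$ has at most $M$ points. A maximal such subset therefore gives a covering of $A'$ by at most $M$ balls of radius $\tau$ centered in $A$.

With $J=\lceil\log_2(2/\delta)\rceil$, the set $A$ lies within distance $2^J\delta$ of any of its points. Halving the radius $J$ times gives $V(\delta,A)\le J\log M$. ∎

**Lemma C.3.** *Let $G$ be a standard Gaussian vector in a finite-dimensional subspace of a Hilbert space. Let $Z$ be a random vector on the same probability space that takes at most $M$ values. Then*
$$
\mathbb E\langle G,Z\rangle\le(\mathbb E\|Z\|^2)^{1/2}\sqrt{2\log M}.
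$$

*Proof.* For each value $z$ with $p_z=\mathbb P(Z=z)>0$, put $m_z=\mathbb E[G\mid Z=z]$. Jensen's inequality gives
$$
e^{\|m_z\|^2}\le\mathbb E\big[e^{\langle G,m_z\rangle}\mid Z=z\big]\le\frac{e^{\|m_z\|^2/2}}{p_z}.
$$
Hence $\|m_z\|^2\le2\log(1/p_z)$. By the Cauchy–Schwarz inequality,
$$
\mathbb E\langle G,Z\rangle=\sum_zp_z\langle m_z,z\rangle
\le(\mathbb E\|Z\|^2)^{1/2}\Big(2\sum_zp_z\log\frac1{p_z}\Big)^{1/2}.
$$
The last sum is at most $\log M$. ∎
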